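# Regularizing Priors When the Noise Covariance Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gaussian linear inverse problem of Florens and Simoni when the covariance of the error is unknown and must be learned from $n$ replicated observations. The forward operator is known. It need not share eigenfunctions with the covariance or with the generator of the Hilbert scale, whose eigenvalues grow linearly. We assume their link condition, with exponent $a$, their range condition, with exponent $s$, and a decay of order $c\ge1$ for the spectrum of the covariance. We construct a data-driven Gaussian quasi-posterior that uses none of these exponents. On every ellipsoid of regularity $\beta>0$, its mean squared error is at most of order
$$n^{-\frac{2\beta}{2\beta+2a+1}}+n^{-\frac{2\beta(1+c)}{2\beta+4a+2s+1}}.$$
If $c(2\beta+2a+1)>2(a+s)$, its mean asymptotically attains the minimax risk of the problem with known covariance, including the constant. If the reverse strict inequality holds, the second term dominates, and there is a forward operator for which no estimator improves on it uniformly over the covariances.

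**Key words:** Bayesian inverse problems, unknown covariance operator, Hilbert scales, sharp adaptation, minimax lower bound

**JEL code:** C11, C13, C14

## 1 Introduction

Many functional parameters in econometrics solve a linear equation whose left-hand side is observed with error. The error is often a sample average of random functions. Its covariance operator determines both the best weighting of the equation and the accuracy that can be achieved, and it is seldom known. This paper determines what it costs to estimate it.

Let $\mathcal X$ and $\mathcal Y$ be infinite dimensional separable real Hilbert spaces. We observe independent $Y_1,\dots,Y_n\sim\mathcal N(Kx_*,\Sigma)$ in $\mathcal Y$, where $K:\mathcal X\to\mathcal Y$ is known. Their mean satisfies
$$y^\delta=Kx_*+U,\qquad U\sim\mathcal N(0,\delta\Sigma),\qquad\delta=1/n.\tag{1}$$
This is the model of Florens and Simoni (2013), hereafter FS.

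**Example 1** (Auxiliary moment conditions). Each unit provides two curves. The first has mean $K_1x_*$ and the second has mean zero, so $Kx=(K_1x,0)$. If the two errors are correlated, the second curve can be used to remove noise from the first. The regression that does so is infinite dimensional and depends on $\Sigma$. $\square$

FS use the prior $\mathcal N(x_0,\frac\delta\alpha L^{-2s})$, where $L$ generates a Hilbert scale. Their Theorems 2 and 3 give the squared rate $\delta^{2\beta/(2\beta+2a+1)}$ when the spectrum of $L$ grows linearly, the regularity satisfies $\beta\le a+2s$, and $\alpha$ is tuned to $\beta$. Their Theorem 6 selects $\alpha$ from the data when the operators are simultaneously diagonal. These theorems take $\Sigma$ as known. A footnote indicates that Theorems 2 and 3 extend to estimated operators, and particular cases are worked out.

Later work has mostly concerned adaptation to $\beta$ with known noise. Knapik *et al.* (2016) and Johannes *et al.* (2020) treat diagonal models, for which Cavalier and Tsybakov (2002) had obtained exact minimax constants by non-Bayesian means. Without a common eigenbasis, Gugushvili *et al.* (2020) obtain adaptive rates for random series priors, up to logarithms, and for Gaussian scale mixtures, over a bounded range of $\beta$. Jia *et al.* (2021) study empirical Bayes for self-similar parameters. Giordano and Szabó (2026) obtain adaptive rates up to logarithms in nonlinear problems.

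The closest work on unknown noise uses repeated measurements. Harrach *et al.* (2020) estimate the noise level. Jahn (2021) and Bochkina and Rodrigues (2023) estimate the variances of individual coordinates. Carrasco and Florens (2000) regularize the whole estimated covariance operator to estimate a finite dimensional parameter efficiently. We are not aware of an earlier minimax theory for (1) with an unknown, non-diagonal $\Sigma$.

**Our contribution.** We keep the link and range conditions of FS, assume that the eigenvalues of $L$ grow linearly, and let $\Sigma$ be unknown. The exponent $c\ge1$ describes the decay of the eigenvalues of $\Sigma$. The value $c=1$ only asks for a bounded trace.

First, we construct a data-driven quasi-posterior whose squared rate is at most the one displayed in the abstract, for every $\beta>0$. The procedure needs only the sample, $K$, $L$ and a prior mean. It loses no logarithmic factor and imposes no upper limit on $\beta$.

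Second, when $c(2\beta+2a+1)>2(a+s)$, its mean attains the exact asymptotic minimax risk of a statistician who knows $\Sigma$, $\beta$ and the radius of the ellipsoid. If $\Sigma$ is known, as in FS, a version of the procedure does so for all $\beta>0$.

Third, this threshold is sharp. On its other side we exhibit a $K$ for which the minimax rate over unknown covariances is polynomially slower than the rate of FS, and equals ours. For $c=1$ the threshold is $\beta=s-\frac12$, the regularity of the paths of their prior.

Section 2 gives the assumptions and the priors, and Section 3 the main results. Section 4 treats the diagonal case and Section 5 concludes. Proofs are in the Appendix.

## 2 The Model

The operator $K$ is bounded and injective. The covariance $\Sigma$ is injective and trace-class, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Subtracting $Kx_0$ from the data reduces any prior mean $x_0$ to zero, so we take $x_0=0$.

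### 2.1 Notation

The known self-adjoint operator $L$ has an orthonormal eigenbasis $(\psi_j)$ with eigenvalues
$$1\le l_1\le l_2\le\cdots,\qquad l_j\asymp j.$$
The case $l_j\asymp j^{1/d}$ reduces to this one on replacing $L$ by $L^d$. We write $\|x\|_t=\|L^tx\|$ and
$$\mathcal X_\beta(\Gamma)=\{x:\|x\|_\beta^2\le\Gamma\}.$$
The orthogonal projection on $E_J=\mathrm{span}(\psi_1,\dots,\psi_J)$ is $P_J$. Inequalities between self-adjoint operators refer to quadratic forms, and $\Sigma+\lambda$ means $\Sigma+\lambda I$. Unless they are called universal, constants depend only on $L$ and on the parameters $a,s,c,M,\beta,\Gamma$.

### 2.2 Main assumptions

Fix $a>0$, $s>\frac12$, $c\ge1$ and $M\ge1$.

**Assumption A.1.** $\mathcal R(K)\subset\mathcal R(\Sigma^{1/2})$. *We put* $T=\Sigma^{-1/2}K$.

**Assumption A.2.** $M^{-1}\|x\|_{-a}\le\|Tx\|\le M\|x\|_{-a}$ *for all* $x\in\mathcal X$.

**Assumption A.3.** *If* $\|x\|_s<\infty$, *then* $Kx\in\mathcal R(\Sigma)$ *and* $\|\Sigma^{-1}Kx\|\le M\|x\|_s$.

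**Assumption A.4.** $\mathrm{tr}\,\Sigma\le M$, *and* $\sum_{j>q}\sigma_j\le Mq^{1-c}$ *for all* $q\ge1$.

We denote by $\mathcal S$ the set of covariances that satisfy A.1–A.4 for the given $K$. Assumptions A.1–A.3 are those of FS; the norm bound in A.3 follows from their range inclusion by the closed graph theorem. Every trace-class covariance satisfies A.4 with $c=1$ and some $M$.

**Remark 2.1.** The class $\mathcal S$ is empty unless $c\le2(a+s)$. Indeed, A.2 and A.3 give $\langle\Sigma w,w\rangle\ge M^{-4}l_j^{-2(a+s)}\|w\|^2$ on the $j$-dimensional space $\Sigma^{-1}KE_j$. Hence $\sigma_j\gtrsim j^{-2(a+s)}$. $\square$

### 2.3 Working covariances and prior measures

The Helmert contrasts
$$Z_i=\frac{Y_1+\dots+Y_i-iY_{i+1}}{\sqrt{i(i+1)}},\qquad 1\le i<n,$$
are independent $\mathcal N(0,\Sigma)$ variables, independent of $y^\delta$. With $k=\lfloor(n-1)/2\rfloor$, set
$$\hat\Sigma=\frac1k\sum_{i=1}^kZ_i\otimes Z_i,\qquad\tilde\Sigma=\frac1k\sum_{i=k+1}^{2k}Z_i\otimes Z_i.$$

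For $\epsilon\in(0,1)$, let $\lambda$ solve
$$\mathrm{tr}\,\hat\Sigma(\hat\Sigma+\lambda)^{-1}=\epsilon k,$$
and put $\hat\lambda(\epsilon)=\lambda+e^{-\sqrt n}$. The solution exists almost surely because $\hat\Sigma$ has rank $k$. The trace is the effective dimension used in ridge regression (Caponnetto and De Vito, 2007). We use two working covariances,
$$S_0=\hat\Sigma+\hat\lambda(\epsilon_0),\qquad S_1=\hat\Sigma+\hat\lambda(\epsilon_n),$$
where $\epsilon_0$ is the universal constant of Lemma 1 and $\epsilon_n=1/\log n$. The first yields the optimal rate and the second the optimal constant.

A *candidate* is a triple $\theta=(J,S,\Omega)$. It consists of a prior $\mathcal N(0,\Omega)$ on $E_J$ and a positive, boundedly invertible operator $S$ on $\mathcal Y$. The operator $S$ defines the working likelihood
$$\exp\Big\{\delta^{-1}\langle S^{-1}y^\delta,Kx\rangle-(2\delta)^{-1}\langle S^{-1}Kx,Kx\rangle\Big\}.$$
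The resulting quasi-posterior is $\mathcal N(A_\theta y^\delta,V_\theta)$, with
$$A_\theta=\Omega K^*(\delta S+K\Omega K^*)^{-1},\qquad V_\theta=\Omega-A_\theta K\Omega.$$
The operator $A_\theta$ is continuous on all of $\mathcal Y$, which is the regularizing property sought by FS. Our family $\Theta$ contains candidates of two types.

*(a) g-priors.* For a power of two $J\in[(\log n)^8,n]$ and $\gamma>0$, let
$$S_{J,\gamma}=S_0+\gamma K(I-P_J)K^*,\qquad G_{J,\gamma}=(P_JK^*S_{J,\gamma}^{-1}KP_J)^{-1}\ \text{ on }E_J.$$
The added term treats the part of $x_*$ outside $E_J$ as noise. Let $\gamma_J$ be the smallest power of two in $[1,n]$ such that $G_{J,\gamma}\le\gamma I$. Let $\mathcal J$ be the set of $J$ for which it exists. For $J\in\mathcal J$ put
$$\bar S_J=S_{J,\gamma_J},\qquad G_J=G_{J,\gamma_J},\qquad B_J=G_JP_JK^*\bar S_J^{-1},\qquad v_J=\delta J\gamma_J.$$
We include the candidate $(J,\bar S_J,G_J)$, a $g$-prior in the sense of Zellner (1986). It has $A_\theta=B_J/(1+\delta)$ and $V_\theta=\delta G_J/(1+\delta)$.

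*(b) Least favourable Gaussian priors.* For $J\in\mathcal J$ and $\beta',\Gamma'\in\{i/n:1\le i\le n^2\}$, we include $(J,S_1,\Omega)$, where $\Omega\ge0$ maximizes $\mathrm{tr}\,V_\theta$ subject to $\mathrm{tr}(L^{2\beta'}\Omega)\le\Gamma'$. Among maximizers we take the one of least Hilbert–Schmidt norm. This is the construction of Pinsker (1980) in matrix form.

## 3 Main results

### 3.1 Adaptive selection of the prior

We compare each candidate with the pilot estimators $B_Jy^\delta$. The rule combines unbiased risk estimation (Cavalier *et al.*, 2002) with the comparison principle of Goldenshluger and Lepski (2011).

Write $J(\theta)$ for the dimension of $\theta$, and put $w_\theta=J(\theta)\|V_\theta\|+v_{J(\theta)}$. For $J\in\mathcal J$ with $J\ge J(\theta)$, let
$$\hat Q(\theta,J)=\|A_\theta y^\delta-B_Jy^\delta\|^2+\delta\,\mathrm{tr}\big((2A_\theta-B_J)\tilde\Sigma B_J^*\big).$$
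Let $\hat\theta$ be the first minimizer in $\Theta$, in any fixed order, of
$$\mathrm{Crit}(\theta)=\max\Big\{\mathrm{tr}\,V_\theta,\ \max_{J\in\mathcal J,\,J\ge J(\theta)}\big[\hat Q(\theta,J)-\epsilon_nv_J\big]\Big\}+3\epsilon_nw_\theta.$$
Our quasi-posterior is $\hat\mu=\mathcal N(\hat x,V_{\hat\theta})$, with $\hat x=A_{\hat\theta}y^\delta$. If $\mathcal J$ is empty, $\hat\mu$ is the point mass at zero.

The first result does not use A.1–A.4. Define
$$b_J=\|x_*-P_Jx_*\|,\qquad R_\theta=\max\Big\{\mathbf E\big(\|A_\theta y^\delta-x_*\|^2\mid\hat\Sigma\big),\ \mathrm{tr}\,V_\theta\Big\}.$$

**Theorem 1.** *There are universal constants $C$ and $n_0$ with the following property. For $n\ge n_0$, with probability at least $1-e^{-(\log n)^2/2}$, every $\theta\in\Theta$ satisfies*
$$\max\Big\{\|\hat x-x_*\|,\sqrt{\mathrm{tr}\,V_{\hat\theta}}\Big\}\le(1+C\epsilon_n)\sqrt{R_\theta}+Cb_{J(\theta)}+C\sqrt{\epsilon_nw_\theta}.$$

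### 3.2 Asymptotic analysis

Our benchmark is the minimax risk when $\Sigma$ is known,
$$\mathcal R_n(\Sigma)=\inf_{\tilde x}\sup_{x_*\in\mathcal X_\beta(\Gamma)}\mathbf E\|\tilde x-x_*\|^2.$$
The infimum is over all estimators, linear or not, and they may depend on $\Sigma$, $\beta$ and $\Gamma$. Set
$$N_1=n^{\frac1{2\beta+2a+1}},\qquad N_2=n^{\frac{1+c}{2\beta+4a+2s+1}},\qquad r_n=\min(N_1,N_2)^{-2\beta}.$$
For $n>1$, the inequality $N_1<N_2$ is equivalent to
$$c(2\beta+2a+1)>2(a+s).\tag{2}$$

**Theorem 2.** *Let $\beta,\Gamma>0$ and suppose that $\mathcal S$ is not empty.*

*(i) For all large $n$,*
$$\sup_{\Sigma\in\mathcal S}\ \sup_{x_*\in\mathcal X_\beta(\Gamma)}\mathbf E\int\|x-x_*\|^2\,d\hat\mu(x)\le Cr_n.$$
*Consequently $\mathbf E\|\hat x-x_*\|^2\le Cr_n$, and for every $M_n\to\infty$,*
$$\mathbf E\,\hat\mu\{x:\|x-x_*\|>M_n\sqrt{r_n}\}\to0,$$
*both uniformly over the same sets.*

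*(ii) If (2) holds, then $\mathcal R_n(\Sigma)\asymp N_1^{-2\beta}$ and, uniformly in $\Sigma\in\mathcal S$,*
$$\sup_{x_*\in\mathcal X_\beta(\Gamma)}\mathbf E\|\hat x-x_*\|^2=(1+o(1))\,\mathcal R_n(\Sigma).$$

The same $\hat\mu$ serves for all values of $a,s,c,M,\beta,\Gamma$. Since $c\ge1$, condition (2) always holds when $\beta>s-\frac12$.

**Remark 3.1.** If $\Sigma$ is known, take $\tilde\Sigma=\Sigma$ and $S_0=S_1=\Sigma+e^{-\sqrt n}$. The operator inequalities (4) below then hold surely, without error and with ridge $e^{-\sqrt n}$. The proof of Theorem 2 uses (2) only to make the ridge negligible. Thus (ii) holds for every $\beta>0$, and (i) holds with $r_n=N_1^{-2\beta}$. For $l_j\asymp j$, this strengthens the rates in Theorems 2, 3 and 6 of FS in their own setting, using a different family of priors. $\square$

### 3.3 Example 1 (continued): the price of an unknown covariance

The second term of the rate is unavoidable.

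**Theorem 3.** *Let $a>0$, $s>\frac12$, $1\le c\le2(a+s)$ and $\beta,\Gamma>0$. Take $\mathcal Y=\ell^2\oplus\ell^2$ and $K\psi_j=(l_j^{-2a-s}e_j,0)$, where $(e_j)$ is the standard basis of $\ell^2$. If $M$ exceeds a constant that depends on $a,s,c,L$, then for all large $n$*
$$\inf_{\tilde x}\ \sup_{\Sigma\in\mathcal S}\ \sup_{x_*\in\mathcal X_\beta(\Gamma)}\mathbf E\|\tilde x-x_*\|^2\ge C^{-1}r_n.$$
*The infimum is over all estimators based on $Y_1,\dots,Y_n$. They may depend on $a,s,c,M,\beta,\Gamma$, but not on $\Sigma$.*

For instance, take $a=\beta=c=1$ and $s=7/2$. The minimax rate is $n^{-2/5}$ for each known $\Sigma\in\mathcal S$, and $n^{-2/7}$ when $\Sigma$ is unknown. So the rate of FS does not extend to estimated covariances uniformly under A.1–A.3.

The reason is that about $2n$ auxiliary coordinates, each of variance of order $n^{-c}$, can explain almost all the high-frequency noise in the first curve. A sample of size $n$ cannot recover their regression coefficients. Gaussian priors on such coefficients are a standard device in high-dimensional lower bounds; see, for example, Kong and Valiant (2018).

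## 4 Operators with geometric spectra

The loss in Theorem 3 does not arise in the diagonal setting of FS.

**Corollary 1.** *Let $(\varphi_j)$ be an orthonormal basis of $\mathcal Y$ with $K\psi_j=\kappa_j\varphi_j$ and $\Sigma\varphi_j=\sigma_j\varphi_j$. Suppose that $\kappa_j\asymp j^{-a_0}$ and $\sigma_j\asymp j^{-c_0}$, with $c_0>1$ and $a_0>c_0/2$. Then, without knowledge of $\Sigma$, the estimator $\hat x$ has maximal risk $(1+o(1))\mathcal R_n(\Sigma)$ on $\mathcal X_\beta(\Gamma)$ for all $\beta,\Gamma>0$.*

## 5 Conclusion

Under A.1–A.4 and $l_j\asymp j$, estimating the covariance of the noise is asymptotically free when (2) holds. When the reverse strict inequality holds, it can cost a power of $n$. One data-driven Gaussian quasi-posterior attains the exact minimax risk in the first regime and the worst-case optimal rate in the second.

The results assume Gaussian errors and a known $K$. The lower bound concerns a particular $K$, and other operators may allow faster rates. At equality in (2) we obtain the rate but not the constant. The tuning constants were chosen for the proofs and not for small samples.

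## Appendix

For a candidate $\theta=(J,S,\Omega)$ and any bounded $A:\mathcal Y\to E_J$, completing the square gives
$$(I-AK)\Omega(I-AK)^*+\delta ASA^*=V_\theta+(A-A_\theta)(\delta S+K\Omega K^*)(A-A_\theta)^*.$$
Let $F=P_JK^*S^{-1}KP_J$. Taking $A=A_\theta$, and then $A=F^{-1}P_JK^*S^{-1}$, yields
$$\delta A_\theta SA_\theta^*\le V_\theta\le\delta F^{-1}.\tag{3}$$
Moreover $V_\theta=V(\Omega,F)$, where
$$V(\Omega,F)=\Omega^{1/2}\big(I+\delta^{-1}\Omega^{1/2}F\Omega^{1/2}\big)^{-1}\Omega^{1/2}.$$
This operator decreases in $F$, and $V(\Omega,F/\kappa)=\kappa V(\Omega/\kappa,F)$ for $\kappa>0$.

We use two Gaussian inequalities. Each holds with probability at least $1-2e^{-t}$.

- A centred Gaussian variable with variance $\sigma^2$ is at most $\sigma\sqrt{2t}$ in absolute value.
- A quadratic form in independent standard normal variables, with trace-class matrix $D$, differs from its mean by at most $2\sqrt t\|D\|_{HS}+2t\|D\|$.

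The second is the bound of Laurent and Massart (2000). It holds for eigenvalues of either sign, because $\log\mathbf Ee^{u(\xi^2-1)}\le u^2/(1-2|u|)$ for standard normal $\xi$ and $|u|<\frac12$.

Let $\mathcal E$ be the event, determined by $\hat\Sigma$, on which the conclusions of Lemma 1 hold for both $\epsilon_0$ and $\epsilon_n$. Then $P(\mathcal E^c)\le10e^{-\epsilon_nk}$ for large $n$. On $\mathcal E$, every working covariance $S$ satisfies $\Sigma\le\frac43S$.

## A Proofs for Sections 3 and 4

### A.1 Proof of Theorem 1

Condition on $\hat\Sigma$ and suppose that $\mathcal E$ holds. Then $\mathcal J$, $\Theta$, $A_\theta$ and $B_J$ are fixed. Write $\epsilon=\epsilon_n$.

*Step 1: the pilot estimators.* We have $B_JKP_J=P_J$ and $B_J\bar S_JB_J^*=G_J\le\gamma_JI$. The definition of $\bar S_J$ therefore gives
$$\|B_JK(I-P_J)\|\le1,\qquad B_JS_0B_J^*\le\gamma_JI.$$
Hence $m_J=B_JKx_*$ satisfies $\|m_J-x_*\|\le2b_J$.

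Put $\zeta_J=B_JU$ and $\zeta_\theta=A_\theta U$. By the last display and (3), their covariances have ranks at most $J$ and $J(\theta)$, and norms at most $\frac43v_J/J$ and $\frac43w_\theta/J(\theta)$.

*Step 2: deviations.* Let
$$e_\theta=\|A_\theta y^\delta-x_*\|,\qquad Q(\theta,J)=\|A_\theta y^\delta-m_J\|^2,\qquad d=A_\theta Kx_*-m_J.$$
With $q(h)=\langle(2A_\theta-B_J)h,B_Jh\rangle$, expansion of the square gives
$$\hat Q(\theta,J)-Q(\theta,J)=-2\langle d,\zeta_J\rangle-q(U)+\frac1k\sum_{i=k+1}^{2k}q(\sqrt\delta Z_i).$$
The variables $q(U)$ and $q(\sqrt\delta Z_i)$ have the same law. In standard normal coordinates, their matrix has Hilbert–Schmidt norm at most
$$\delta\,\|B_J\Sigma^{1/2}\|\,\big\|(2A_\theta-B_J)\Sigma^{1/2}\big\|_{HS}\le C(w_\theta+v_J)/\sqrt J.$$

Apply the Gaussian inequalities with $t=(\log n)^2$ to each of these forms, and also to $\langle d,\zeta_J\rangle$, $\|\zeta_\theta\|^2$ and $\langle A_\theta Kx_*-x_*,\zeta_\theta\rangle$. Since $J\ge J(\theta)\ge(\log n)^8$, we obtain
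$$|\hat Q-Q|\le C\epsilon^2(\|d\|^2+w_\theta+v_J),\qquad\|\zeta_\theta\|^2\le Cw_\theta,\qquad e_\theta^2\le R_\theta+C\epsilon^2(R_\theta+w_\theta).$$
The number of inequalities used is polynomial in $n$. So for $n\ge n_0$ they hold simultaneously, together with $\mathcal E$, with the probability stated in the theorem. As $\|d\|^2\le2Q+2\|\zeta_\theta\|^2$, we may enlarge $n_0$ so that
$$|\hat Q-Q|\le\epsilon(Q+w_\theta+v_J),\qquad e_\theta^2\le(1+\epsilon)R_\theta+\epsilon w_\theta.$$

*Step 3: comparison.* Fix $\theta$. For $J\ge J(\theta)$ we have $b_J\le b_{J(\theta)}$, and thus
$$\hat Q(\theta,J)-\epsilon v_J\le(1+\epsilon)(e_\theta+2b_{J(\theta)})^2+\epsilon w_\theta.$$
It follows that
$$\sqrt{\mathrm{Crit}(\theta)}\le(1+C\epsilon)\sqrt{R_\theta}+Cb_{J(\theta)}+C\sqrt{\epsilon w_\theta}.$$
Since $\mathrm{tr}\,V_{\hat\theta}\le\mathrm{Crit}(\hat\theta)\le\mathrm{Crit}(\theta)$, this bounds the posterior spread.

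Now take $J=\max(J(\hat\theta),J(\theta))$, so that $v_J\le w_{\hat\theta}+w_\theta$. Then
$$(1-\epsilon)Q(\hat\theta,J)\le\big[\hat Q(\hat\theta,J)-\epsilon v_J\big]+\epsilon w_{\hat\theta}+2\epsilon v_J\le\mathrm{Crit}(\theta)+2\epsilon w_\theta.$$
The inequality $\|\hat x-x_*\|\le Q(\hat\theta,J)^{1/2}+2b_{J(\theta)}$ completes the proof. $\square$

### A.2 Proof of Theorem 2

*Step 1: exceptional events.* We show that the complement of the event constructed in A.1 contributes $o(n^{-1})$ to $\mathbf E(\|\hat x-x_*\|^2+\mathrm{tr}\,V_{\hat\theta})$.

Every candidate has $\mathrm{tr}\,V_\theta\le n$ and $S\ge e^{-\sqrt n}I$. By (3), $\|A_\theta\|^2\le n^2e^{\sqrt n}$. The assumptions bound $\mathbf E\|y^\delta\|^2$ uniformly, and $y^\delta$ is independent of $\hat\Sigma$. Thus $\mathcal E^c$ contributes at most $Cn^2e^{\sqrt n-\epsilon_nk}$.

On $\mathcal E$, (3) gives $\|A_\theta\Sigma^{1/2}\|^2\le\frac43n^2$, so $\|A_\theta Kx_*\|\le Cn\|Tx_*\|\le Cn$. Also $\mathbf E(\|\zeta_\theta\|^2\mid\hat\Sigma)\le\frac43n$. As $|\Theta|\le n^5$ for large $n$,
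$$\mathbf E\big(\max_\theta e_\theta^4\mid\hat\Sigma\big)\le Cn^9.$$
The Cauchy–Schwarz inequality and the probability bound of Theorem 1 dispose of the remaining exceptional event. It therefore suffices to bound the right-hand side of Theorem 1 on $\mathcal E$.

*Step 2: proof of (i).* Let $N=\min(N_1,N_2)$ and let $J$ be the power of two in $[N,2N)$. By the definition of $N$,
$$\delta J\big(J^{2a}+n^{-c}J^{4a+2s}\big)\le CN^{-2\beta}.$$
For large $n$, Lemma 2 gives $J\in\mathcal J$ and $v_J\le Cr_n$. Also $b_J^2\le\Gamma l_J^{-2\beta}\le Cr_n$.

For the candidate $\theta$ of type (a) and dimension $J$, Step 1 of A.1 gives
$$R_\theta\le C(b_J^2+v_J+\delta^2\|x_*\|^2),\qquad w_\theta\le2v_J.$$
Theorem 1 now proves the first claim, because
$$\int\|x-x_*\|^2d\hat\mu=\|\hat x-x_*\|^2+\mathrm{tr}\,V_{\hat\theta}.$$
The contraction statement follows from Markov's inequality.

*Step 3: the working model under (2).* Now $r_n=N_1^{-2\beta}=\delta N_1^{2a+1}$. Let $J$ be the power of two in $[N_1\log\log n,\,2N_1\log\log n)$. By (2) and Lemma 1, $\lambda=\hat\lambda(\epsilon_n)$ satisfies
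$$\lambda J^{2(a+s)}\le C(n/\log n)^{-c}J^{2(a+s)}\to0.$$
Lemma 2 gives $J\in\mathcal J$ and $v_J\le C\delta J^{2a+1}$.

Put $F=P_JT^*TP_J$ and $\hat F=P_JK^*S_1^{-1}KP_J$. Since $(\sigma+\lambda)^{-1}\ge\sigma^{-1}-\lambda\sigma^{-2}$, Assumptions A.2 and A.3 give, for $x\in E_J$,
$$\langle(\Sigma+\lambda)^{-1}Kx,Kx\rangle\ge\|Tx\|^2-\lambda\|\Sigma^{-1}Kx\|^2\ge\big(1-\lambda M^4l_J^{2(a+s)}\big)\|Tx\|^2.$$
Together with (4), this yields a deterministic sequence $\kappa\to1$, $\kappa\ge1$, such that
$$\hat F\ge F/\kappa,\qquad\Sigma\le\kappa S_1.$$

Choose grid points $\beta'\in(\beta-1/n,\beta]$ and $\Gamma'\in[\Gamma,\Gamma+1/n)$. We may enlarge $\kappa$, keeping $\kappa\to1$, so that $l_J^{2/n}\Gamma'\le\kappa\Gamma$. Let $\theta=(J,S_1,\Omega)$ be the corresponding candidate of type (b). Then $\mathrm{tr}(L^{2\beta}\Omega/\kappa)\le\Gamma$. With $\mathcal B_n$ as in Lemma 3,
$$\mathrm{tr}\,V_\theta\le\mathrm{tr}\,V(\Omega,F/\kappa)=\kappa\,\mathrm{tr}\,V(\Omega/\kappa,F)\le\kappa\mathcal B_n.$$

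*Step 4: the risk of this candidate.* Define
$$f(A,\Omega')=\mathrm{tr}\big((I-AK)\Omega'(I-AK)^*+\delta AS_1A^*\big).$$
Let $\Omega'$ satisfy the constraint in (b). Put $\Omega_t=(1-t)\Omega+t\Omega'$ for $0<t<1$, and let $A_t$ minimize $f(\cdot,\Omega_t)$. The function $f$ is affine in its second argument and $\Omega$ is a maximizer. Hence
$$\mathrm{tr}\,V_\theta\ge f(A_t,\Omega_t)\ge(1-t)\,\mathrm{tr}\,V_\theta+tf(A_t,\Omega').$$
As $t\to0$ we have $A_t\to A_\theta$, so $f(A_\theta,\Omega')\le\mathrm{tr}\,V_\theta$.

The choice $\Omega'=P_Jx_*\otimes P_Jx_*$ is feasible. Using $\Sigma\le\kappa S_1$, we get
$$\mathbf E\big(\|A_\theta(KP_Jx_*+U)-P_Jx_*\|^2\mid\hat\Sigma\big)\le\kappa^2\mathcal B_n.$$

By (3) and A.2, $\|V_\theta\|\le C\delta J^{2a}$ and $\|A_\theta\Sigma^{1/2}\|\le CJ^a$. The rest of $x_*$ therefore contributes
$$\|A_\theta K(I-P_J)x_*\|+b_J\le CJ^a\|T(I-P_J)x_*\|+b_J\le CJ^{-\beta}=o(\sqrt{r_n}).$$
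So $\sqrt{R_\theta}\le\kappa\sqrt{\mathcal B_n}+o(\sqrt{r_n})$. Furthermore
$$\epsilon_nw_\theta\le Cr_n(\log\log n)^{2a+1}/\log n=o(r_n).$$

By Lemma 3, $\mathcal B_n\ge C^{-1}r_n$. Theorem 1 and Step 1 thus bound the maximal risk of $\hat x$ by $(1+o(1))\mathcal B_n$, which is at most $(1+o(1))\mathcal R_n(\Sigma)$ by the same lemma. The maximal risk is at least $\mathcal R_n(\Sigma)$ by definition. The order of $\mathcal R_n(\Sigma)$ follows from Lemma 3 and part (i). $\square$

### A.3 Proof of Theorem 3

*Step 1: a family of covariances.* Let $m=2n+1$ and $D=\mathrm{diag}(l_j^{-2(a+s)})$. Let $\Lambda$ be diagonal, with entries $m^{-c}$ for $i\le m$ and $2^{-i}$ for $i>m$. For a bounded operator $H$ on $\ell^2$, set
$$\Phi_H=\begin{pmatrix}I&H\\0&I\end{pmatrix},\qquad\Sigma_H=\Phi_H\begin{pmatrix}D&0\\0&\Lambda\end{pmatrix}\Phi_H^*.$$
This covariance is injective and trace-class.

Identify $\mathcal X$ with $\ell^2$ through $(\psi_j)$. For $\|x\|_s<\infty$, multiplication gives
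$$\Sigma_H(L^sx,-H^*L^sx)=Kx.$$
Hence $\|\Sigma_H^{-1}Kx\|^2\le(1+\|H\|^2)\|x\|_s^2$ and $\|\Sigma_H^{-1/2}Kx\|=\|x\|_{-a}$. The last identity extends to all $x$ because $\Sigma_H^{-1/2}$ is closed.

The eigenvalue tails of $D$ and $\Lambda$ beyond index $q$ are $O(q^{1-c})$, and their traces are bounded, uniformly in $n$. For $D$ this uses $c\le2(a+s)$ and $2(a+s)>1$. The eigenvalues of $\Sigma_H$ are at most $\|\Phi_H\|^2$ times those of $D\oplus\Lambda$. Consequently, for $M$ large, $\Sigma_H\in\mathcal S$ whenever $\|H\|\le3$.

If $N_1\le N_2$, the theorem follows from Lemma 3 applied to $\Sigma_0$. Assume from now on that $N_2<N_1$.

*Step 2: a prior on $(x_*,H)$.* Let $J=\lceil C_1N_2\rceil$, with $C_1$ a large constant. Then $J\le m$ for large $n$. Put
$$x_*=\tau\sum_{J<j\le2J}\xi_j\psi_j,\qquad\tau^2=\frac{\Gamma}{Jl_{2J}^{2\beta}},$$
where the $\xi_j$ are independent uniform signs. Then $x_*\in\mathcal X_\beta(\Gamma)$.

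Independently, let $H_{ji}$ be i.i.d. $\mathcal N(0,1/m)$ for $J<j\le2J$ and $i\le m$, and let the other entries of $H$ vanish. A standard Gaussian $J\times m$ matrix has norm at most $\sqrt J+\sqrt m+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Thus $P(\|H\|>3)\le e^{-m/2}$.

*Step 3: the signs cannot be recovered.* Condition on the second components of $Y_1,\dots,Y_n$, whose law does not depend on $(x_*,H)$. Let $\mathbf Z$ be the $n\times m$ matrix of their first $m$ coordinates. For each $j$, collect the $j$-th coordinates of the first components in a vector of $\mathbb R^n$.

Given the signs, and after integrating out $H$, these vectors are independent. For $J<j\le2J$ the $j$-th has law
$$\mathcal N\big(\tau\xi_jl_j^{-2a-s}\mathbf 1,\ D_{jj}I_n+\mathbf Z\mathbf Z^\top/m\big).$$
The other vectors do not depend on the signs.

The formula for the mean of an inverse Wishart matrix gives
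$$\mathbf E(\mathbf Z\mathbf Z^\top)^{-1}=\frac{m^c}{m-n-1}I_n=\frac{m^c}nI_n.$$
The Kullback–Leibler divergence between two mixture laws that differ only in $\xi_j$ is therefore at most
$$2\tau^2l_j^{-4a-2s}\,m\,\mathbf E\,\mathbf 1^\top(\mathbf Z\mathbf Z^\top)^{-1}\mathbf 1=2\tau^2l_j^{-4a-2s}m^{1+c}\le CJ^{-(2\beta+4a+2s+1)}n^{1+c}.$$
For $C_1$ large this is at most $1/2$, so the total variation distance is at most $1/2$. Any estimator of $\xi_j$ then errs with probability at least $1/4$ under the mixture.

Given $\tilde x$, estimate $\xi_j$ by the sign of $\langle\tilde x,\psi_j\rangle$. Each error adds at least $\tau^2$ to $\|\tilde x-x_*\|^2$. The expected number of errors on the event $\|H\|\le3$ is at least $J(\frac14-e^{-m/2})\ge J/8$. The maximal risk over $\mathcal S\times\mathcal X_\beta(\Gamma)$ is thus at least
$$J\tau^2/8\ge C^{-1}N_2^{-2\beta}.\qquad\square$$

### A.4 Proof of Corollary 1

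Assumptions A.1, A.2 and A.4 hold with $a=a_0-c_0/2$ and $c=c_0$. Assumption A.3 holds for every $s\ge c_0-a_0$.

If $c_0-a_0>\frac12$, take $s=c_0-a_0$. Then $2(a+s)=c$, and (2) holds. Otherwise take any $s\in(\frac12,\frac12+\beta)$, and (2) holds again. The procedure does not depend on $s$, so Theorem 2(ii) applies. $\square$

## B Technical Lemmas

**Lemma 1.** *There are universal constants $C_0$ and $\epsilon_0\le\frac14$, with $C_0\sqrt{\epsilon_0}\le\frac14$, such that the following holds. Let $n$ exceed a universal constant, let $\epsilon\in[\epsilon_n,\epsilon_0]$, and put $\eta=C_0\sqrt\epsilon$. With probability at least $1-5e^{-\epsilon k}$, the ridge $\hat\lambda=\hat\lambda(\epsilon)$ satisfies*
$$(1-\eta)(\Sigma+\hat\lambda)\le\hat\Sigma+\hat\lambda\le(1+\eta)(\Sigma+\hat\lambda).\tag{4}$$
*Under A.4, on the same event, $\hat\lambda\le C(\epsilon n)^{-c}$.*

*Proof.* We use Corollary 2 of Koltchinskii and Lounici (2017). It states that the sample covariance of $k$ i.i.d. centred Gaussian vectors with covariance $\Sigma'$ satisfies, for $t\ge1$ and with probability at least $1-e^{-t}$,
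$$\|\hat\Sigma'-\Sigma'\|\le C\|\Sigma'\|\max\Big\{\sqrt{\rho/k},\ \rho/k,\ \sqrt{t/k},\ t/k\Big\}.$$
Here $C$ is universal, and one may take $\rho=\mathrm{tr}\,\Sigma'/\|\Sigma'\|$.

Let $d(\lambda)=\mathrm{tr}\,\Sigma(\Sigma+\lambda)^{-1}$, which decreases continuously from $\infty$ to $0$. Define $\lambda_-<\lambda_+$ by $d(\lambda_-)=4\epsilon k$ and $d(\lambda_+)=\epsilon k/4$. Apply the cited bound to the vectors $(\Sigma+\lambda_-)^{-1/2}Z_i$, with $t=\epsilon k$. Their covariance has norm at most one and trace $4\epsilon k$. We obtain, for a universal $C_0$,
$$\pm(\hat\Sigma-\Sigma)\le\eta(\Sigma+\lambda_-).$$
So (4) holds with $\hat\lambda$ replaced by any $\lambda\ge\lambda_-$.

For $\lambda=\lambda_\pm$, the variable $\mathrm{tr}\,\hat\Sigma(\Sigma+\lambda)^{-1}$ is a Gaussian quadratic form with mean $d(\lambda)$. Its matrix has norm at most $1/k$ and squared Hilbert–Schmidt norm at most $d(\lambda)/k$. For large $k$, it lies in $[d(\lambda)/2,\,2d(\lambda)]$ with probability at least $1-2e^{-\epsilon k}$.

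On the intersection of these three events,
$$\mathrm{tr}\,\hat\Sigma(\hat\Sigma+\lambda_-)^{-1}\ge\frac{2\epsilon k}{1+\eta}>\epsilon k,\qquad\mathrm{tr}\,\hat\Sigma(\hat\Sigma+\lambda_+)^{-1}\le\frac{\epsilon k}{2(1-\eta)}<\epsilon k.$$
Hence $\lambda_-\le\hat\lambda\le\lambda_++e^{-\sqrt n}$, which proves (4).

Finally let $q=\lfloor\epsilon k/8\rfloor$. Under A.4,
$$2q\le d(\lambda_+)\le q+Mq^{1-c}/\lambda_+,$$
so $\lambda_+\le Mq^{-c}$. $\square$

**Lemma 2.** *Assume A.1–A.4 and let $\mathcal E$ hold. There is a constant $C$ such that every power of two $J\in[(\log n)^8,n]$ with*
$$\bar\gamma_J:=C\big(J^{2a}+n^{-c}J^{4a+2s}\big)\le n$$
*belongs to $\mathcal J$ and satisfies $\gamma_J\le\bar\gamma_J$.*

*Proof.* Choose an integer $p$, independent of $J$, such that $J'=pJ$ satisfies $M^2(l_J/l_{J'})^a\le\frac12$. Let $F'=P_{J'}T^*TP_{J'}$ on $E_{J'}$. By A.2, $\|F'^{-1}\|\le M^2l_{J'}^{2a}$.

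By A.3 we can define $B:\mathcal Y\to E_J$ through $B^*=\Sigma^{-1}KF'^{-1}P_J$. It satisfies
$$B\Sigma B^*=P_JF'^{-1}P_J\le CJ^{2a}I,\qquad\|B\|\le CJ^{2a+s}.$$

Moreover $BK=P_J\Pi$, where $\Pi=F'^{-1}P_{J'}T^*T$. The operator $\Pi$ is the projection on $E_{J'}$ that is orthogonal for the norm $\|T\cdot\|$. Thus $BKP_J=P_J$. For $x\perp E_J$,
$$\|BKx\|=\|P_J\Pi(I-P_{J'})x\|\le Ml_J^a\|T(I-P_{J'})x\|\le M^2(l_J/l_{J'})^a\|x\|\le\tfrac12\|x\|.$$

The Gauss–Markov inequality gives $G_{J,\gamma}\le BS_{J,\gamma}B^*$. By Lemma 1, $S_0\le\frac54(\Sigma+Cn^{-c})$. Therefore
$$G_{J,\gamma}\le\Big(C'\big(J^{2a}+n^{-c}J^{4a+2s}\big)+\frac\gamma4\Big)I.$$
If $C$ is large enough, this is at most $\gamma I$ for all $\gamma\ge\bar\gamma_J/2$, and $\bar\gamma_J\ge2$. The interval $[\bar\gamma_J/2,\bar\gamma_J]$ contains a power of two. $\square$

The last lemma compares the minimax risk with the largest Bayes risk of a Gaussian prior. In diagonal models this comparison is the theorem of Pinsker (1980), and Belitser and Levit (1995) derived it from the van Trees inequality. We follow their route. Non-diagonal comparisons up to multiplicative factors appear in Juditsky and Nemirovski (2018) and Pathak *et al.* (2024). We need the factor $1+o(1)$, so we give a proof.

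**Lemma 3.** *Assume A.1 and A.2. Let $\mathcal B_n$ be the supremum of $\mathrm{tr}\,V(\Omega,P_JT^*TP_J)$ over all $J$ and all $\Omega\ge0$ on $E_J$ with $\mathrm{tr}(L^{2\beta}\Omega)\le\Gamma$. Then, uniformly in $\Sigma$,*
$$\mathcal B_n\ge C^{-1}N_1^{-2\beta},\qquad\mathcal R_n(\Sigma)\ge(1-o(1))\,\mathcal B_n.$$

*Proof.* Note that $\mathcal B_n\le\Gamma$. Let $J=\lceil N_1\rceil$ and $F=P_JT^*TP_J$. On $E_J$, A.2 gives
$$M^{-2}L^{2a}\le F^{-1}\le M^2L^{2a}.$$
For a small constant $t>0$, the covariance $\Omega=t\delta F^{-1}$ is feasible. It satisfies
$$\mathrm{tr}\,V(\Omega,F)=\frac{t\delta}{1+t}\,\mathrm{tr}\,F^{-1}\ge C^{-1}\delta J^{2a+1}.$$
This proves the first claim.

Define
$$\omega=\sup\{\|x\|:x\in\mathcal X_\beta(\Gamma),\ \|Tx\|^2\le\delta\}.$$
The interpolation inequality $\|x\|\le\|x\|_{-a}^{\beta/(a+\beta)}\|x\|_\beta^{a/(a+\beta)}$ gives
$$\omega^2\le C\delta^{\beta/(a+\beta)}=o(N_1^{-2\beta}).$$
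It therefore suffices to prove that
$$\mathcal R_n(\Sigma)\ge\mathcal B_n-9\omega\sqrt{\mathcal B_n}.\tag{5}$$

Fix $J$, a feasible $\Omega$ and $\tau\in(0,1)$. By continuity we may assume that $\Omega$ is positive definite on $E_J$. Choose linear coordinates $x=\Psi u$ on $E_J$ such that $|u|^2=\|x\|_\beta^2/\Gamma$ and $(1-\tau)\Omega=\Psi W\Psi^*$, with $W=\mathrm{diag}(w_i)$. Then $\mathrm{tr}\,W\le1-\tau$. The Fisher information of the sample about $u$ is $\mathcal I=n\Psi^*T^*T\Psi$.

Put $h(u)=(1-|u|^2)_+$, and let $\mathbf E_W$ denote expectation under $\mathcal N(0,W)$. Let $\pi$ have density $h^2/z$ with respect to this law, where $z=\mathbf E_Wh^2$. Its Lebesgue density is $C^1$ and is supported in the unit ball. By symmetry its Fisher information matrix $\mathcal I_\pi$ is diagonal, with
$$z\,(\mathcal I_\pi)_{ii}=\mathbf E_W\big[u_i^2(h/w_i+4)^21_{h>0}\big].$$

Gaussian integration by parts gives
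$$w_i^{-1}\mathbf E_W[u_i^2h^2]=z-4\mathbf E_W[u_i^2h],\qquad w_i^{-1}\mathbf E_W[u_i^2h]=\mathbf E_Wh-2\mathbf E_W[u_i^21_{h>0}].$$
The second identity implies $2\mathbf E_W[u_i^21_{h>0}]\le\mathbf E_Wh$. Substitution then yields
$$z\,(\mathcal I_\pi)_{ii}=\frac z{w_i}+4\mathbf E_Wh+8\mathbf E_W[u_i^21_{h>0}]\le\frac z{w_i}+8\mathbf E_Wh.$$
Since $z\ge(\mathbf E_Wh)^2$ and $\mathbf E_Wh\ge\tau$, we conclude that $\mathcal I_\pi\le W^{-1}+(8/\tau)I$.

Projecting an estimator on $E_J$ does not increase its loss under $\pi$. The van Trees inequality (see Gill and Levit, 1995) states that the Bayes mean squared error matrix of any estimator of $u$ is at least $(\mathcal I+\mathcal I_\pi)^{-1}$. With $\Delta=(\mathcal I+W^{-1})^{-1}$, it follows that
$$\mathcal R_n(\Sigma)\ge\mathrm{tr}\,\Psi\big(\Delta^{-1}+(8/\tau)I\big)^{-1}\Psi^*\ge\mathrm{tr}\,\Psi\Delta\Psi^*-\frac8\tau\,\mathrm{tr}\,\Psi\Delta^2\Psi^*.$$

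The first trace is at least $(1-\tau)\,\mathrm{tr}\,V(\Omega,P_JT^*TP_J)$. For the second, take $u=\Delta^{1/2}e$ with $|e|\le1$. Then $\langle(\mathcal I+W^{-1})u,u\rangle\le1$, so $|u|\le1$ and $\|T\Psi u\|^2\le\delta$. Thus $\|\Psi\Delta^{1/2}\|\le\omega$, and
$$\mathrm{tr}\,\Psi\Delta^2\Psi^*\le\omega^2\,\mathrm{tr}\,\Delta\le\omega^2\,\mathrm{tr}\,W\le\omega^2.$$

Taking the supremum over $J$ and $\Omega$ gives $\mathcal R_n(\Sigma)\ge(1-\tau)\mathcal B_n-8\omega^2/\tau$. For large $n$ we may choose $\tau=\omega/\sqrt{\mathcal B_n}<1$, which proves (5). $\square$
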